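\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On the information carried by the Pickands process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Pickands process $\{P_n(s),\ a\le s<1\}$ is built on the upper order statistics of ranks $k$ to $N=[k/a^2]$, and its path determines them up to location and scale. We ask whether its Gaussian limit retains their information on the extreme value index. It never does, because it is blind to an infinite-dimensional space of log-periodic perturbations. We characterize the least asymptotic variance of $\int P_n\,dm$, which settles a minimization problem of Fall and Lo. The best efficiency tends to $8/9$ as $a\to1$. As $a\to0$ it is equivalent to $a(1+\gamma)^2/\gamma^2$ if the index $\gamma$ is positive, and to $a\log^2a$ otherwise. A second Pickands process, started at rank $k^{1-\tau}N^{\tau}$, restores full efficiency for all $\gamma$ if and only if $\tau\le1/3$. The lost information is also found in the jumps of $P_n$. The total variation of $P_n$ obeys a limit theorem whose bias depends on the squarefree part of the integer $k$.
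\end{abstract}

\maketitle

\section{Introduction}

Consider $n$ independent observations from a distribution function $F$ with extreme value index $\gamma\in\mathbb R$, and write $Y_j=X_{n-j+1,n}$ for the $j$th largest. The integers $k=k(n)$ are subject to
\begin{equation}
k\to\infty,\qquad k/n\to0. \tag{K}
\end{equation}
The Pickands process is
\[
P_n(s)=\frac1{\log(1/s)}\log\frac{Y_k-Y_{[k/s]}}{Y_{[k/s]}-Y_{[k/s^2]}},\qquad 0<s<1,
\]
with the value $0$ where this is undefined. Its value at $1/2$ is the estimator of Pickands (1975) \cite{pickands}. Fall and Lo (2011) \cite{fl} studied its weak convergence on intervals $[a,b]\subset\,]0,1[$. They deduced the asymptotic normality of
\[
\mathbb I_n(a,b,m)=\int_a^bP_n(s)\,dm(s),
\]
and left open the minimization of the limiting variance $\sigma_m^2$.

Other mixtures have been optimized. Drees (1995) \cite{drees95} averages Pickands estimators over $k$. Yun (2002) \cite{yun} takes convex combinations of a generalized Pickands estimator. Segers (2005) \cite{segers} finds the best linear combination of log-spacings whose two ranks have a fixed ratio, and Li and Polak (2024) \cite{lp} carry his construction over to averages of order statistics. In the mixtures of Drees and Segers the ratio is fixed and the rank moves. In $P_n$ the rank $k$ is fixed and the ratio moves, and their results do not cover this case.

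We ask \emph{how much of the information in $Y_k,\dots,Y_N$, $N=[k/a^2]$, the Pickands process on $[a,1[$ retains, and where the rest goes.} One expects no loss, since the path determines these order statistics up to an affine map (Lemma \ref{invariant}). Yet the Gaussian limit always loses information, and for small $a$ it loses almost all of it. This is stated in Section 2 and proved in Section 3. Section 4 extends the bound to nonlinear functionals and shows when two Pickands processes are jointly efficient. Section 5 locates the missing information in the jumps of the path.

\section{Results}

We work on the scale $u=\log(1/s)$, with
\[
\alpha=\log(1/b),\qquad\beta=\log(1/a),\qquad L=2\beta,
\]
and we identify a measure on $[a,b]$ with its image on $[\alpha,\beta]$. Put
\[
g(u)=\frac{e^{\gamma u}-1}{\gamma},\qquad h(u)=\frac{1-e^{-\gamma u}}{\gamma},\qquad f_0(u)=-\int_0^ug(w)\,dw,
\]
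where $g(u)=h(u)=u$ if $\gamma=0$. Let $Q(t)=F^{-1}(1-t)$ and, for some constants $d_n>0$, let $h_n(u)=\{Q(k/n)-Q(e^uk/n)\}/d_n$. We assume (K) and
\begin{equation}
\sqrt k\,(h_n-h)\to0\quad\text{locally uniformly on }\mathbb R \tag{RC1}
\end{equation}
throughout. This is the usual requirement of negligible bias. It holds under the second order condition of \cite[Section 2.3]{hf} when the second order auxiliary function, taken at $n/k$, is $o(k^{-1/2})$. In Section 5 only, we add a condition of von Mises type:
\begin{equation}
Q\text{ is }C^1\text{ near }0,\text{ and }h_n'\to h'\text{ locally uniformly on }\mathbb R. \tag{RC2}
\end{equation}

Let $Z$ be the continuous centered Gaussian process on $[0,L]$ with covariance $1-e^{-\min(u,w)}$. Let $H$ be the Hilbert space of absolutely continuous functions on $[0,L]$ with
\[
f(0)=0,\qquad\|f\|^2=\int_0^Le^uf'(u)^2\,du<\infty .
\]
For $c\ge0$ and $0<u\le(L-c)/2$ define
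\[
T_cf(u)=\frac{(1+e^{\gamma u})f(c+u)-f(c+2u)-e^{\gamma u}f(c)}{u\,g(u)},\qquad T=T_0 .
\]
Direct substitution gives $T_c1=T_cg=0$ and $T_cf_0=1$. The limit of $\sqrt k(P_n-\gamma)$ is
\begin{equation}\label{G}
\mathbb G(s)=TZ(\log(1/s)),\qquad\text{so that}\qquad\sigma_m^2=\Var\int_a^b\mathbb G\,dm .
\end{equation}
The covariance of \eqref{G} differs from the expression printed in \cite{fl}, so we derive \eqref{G} in Lemma \ref{approx}. At $s=1/2$ it gives the variance found by Dekkers and de Haan \cite{dh}.

Two quantities are to be compared. The first is
\[
I(a,b)=\min\{\|f\|^2:\ f\in H,\ Tf=1\text{ on }[\alpha,\beta]\}.
\]
For $b=1$ we impose the constraint on $]0,\beta]$ and write $I(a)$. The second is
\[
I^*(a)=\min_{\lambda\in\mathbb R}\|f_0+\lambda g\|^2=\min_{\lambda\in\mathbb R}\int_0^Le^{(1+2\gamma)u}(\lambda-h(u))^2du .
\]

The number $1/I^*(a)$ is the variance bound for smooth location and scale invariant estimators based on $Y_k,\dots,Y_N$, in the spirit of Drees (1998) \cite{drees98}. Indeed, apply to $u\mapsto Y_k-Y_{[ke^u]}$ a scale invariant, Hadamard differentiable functional that sends $h$ to $\gamma$ for every $\gamma$. Since $h'g=h$ and $h'f_0=\partial h/\partial\gamma$, Lemma \ref{approx} gives a limit $\ell(Z)$ with $\ell$ linear, $\ell(g)=0$ and $\ell(f_0)=1$. Its variance is at least $1/I^*(a)$ by the Cauchy--Schwarz inequality in $H$. Theorem \ref{two} will show that this bound is sharp.

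With $M_j=\int_0^Le^{(1+j\gamma)u}du$, we have $I^*(a)=\gamma^{-2}(M_0-M_1^2/M_2)$ for $\gamma\ne0$, and $I^*(a)=M_0-L^2e^L/M_0$ for $\gamma=0$. Hence
\begin{equation}\label{full}
1/I^*(a)\sim v(\gamma)\,a^2\quad(a\to0),\qquad v(\gamma)=\max\{(1+\gamma)^2,\gamma^2\}.
\end{equation}
For $\gamma>-1/2$, $v(\gamma)$ is the variance of the maximum likelihood estimator \cite[Section 3.4]{hf}.

We let $m$ range over all finite signed measures of total mass one. The lower bounds therefore hold for probability measures too.

\begin{theorem}\label{main}
Let $\gamma\in\mathbb R$ and $0<a<b<1$.
\begin{enumerate}
\item[(i)] The minimum of $\sigma_m^2$ is $1/I(a,b)$. It is attained by exactly one measure $m^\circ$, given by \eqref{mopt} below.
\item[(ii)] As $b\uparrow1$, $I(a,b)\uparrow I(a)$, and $I(a)<I^*(a)$.
\item[(iii)] If $\gamma=0$, then
\[
I(a)=\int_\beta^{2\beta}\Big(s_2(x)-\frac{s_1(x)^2}{s_0(x)}\Big)dx,\qquad s_p(x)=\sum_{j\ge0}2^{-j}(2^{-j}x)^p\exp(2^{-j}x).
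\]
\end{enumerate}
\end{theorem}

For general $\gamma$ the minimizer solves a linear differential equation, for which we have no closed form solution. Both extremes can nevertheless be evaluated.

\begin{theorem}\label{rates}
For every $\gamma$, $I(a)/I^*(a)\to8/9$ as $a\to1$. For every fixed $b\in\,]0,1]$, as $a\to0$,
\[
\frac1{I(a,b)}\sim
\begin{cases}
\gamma^2\,a,&\gamma>0,\\
(1+\gamma)^2\,a/\log^2a,&-1/2\le\gamma\le0,\\
\gamma^2\,a/\log^2a,&\gamma\le-1/2 .
\end{cases}
\]
\end{theorem}

Compare this with \eqref{full}, letting $n\to\infty$ first and $a\to0$ next. For $\gamma>0$ the best integral of the Pickands process has variance about $\gamma^2/\sqrt{kN}$, although the order statistics it uses allow $(1+\gamma)^2/N$.

\section{Proof of the results}

We use the following strong approximation.

\begin{theorem}[Koml\'os, Major and Tusn\'ady \cite{kmt}]
One can define on a single probability space a Wiener process $W$ and independent standard exponential variables $E_1,E_2,\dots$ whose partial sums satisfy $S_j-j-W(j)=O(\log j)$ almost surely.
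\end{theorem}

Our statements concern laws, so we may take $Y_j=Q(S_j/S_{n+1})$. Put
\[
W_n(t)=k^{-1/2}W(kt),\qquad Z_n(u)=e^{-u}W_n(e^u)-W_n(1).
\]
A computation of covariances shows that each $Z_n$ has the law of $Z$. For $0\le c<L$, let $P_{n,c}$ be the Pickands process with $[ke^c]$ in place of $k$.

\begin{lemma}\label{approx}
Uniformly in $u\in[0,L]$, and in $j\in[k,N]$ with $|j-ke^u|$ bounded,
\begin{equation}\label{quantile}
\frac{Q(k/n)-Y_j}{d_n}=h(u)+\frac{e^{-\gamma u}}{\sqrt k}\{Z_n(u)+W_n(1)\}+o_p(k^{-1/2}).
\end{equation}
Uniformly on compact subsets of $]0,(L-c)/2]$,
\[
\sqrt k\,(P_{n,c}(e^{-u})-\gamma)=T_cZ_n(u)+o_p(1).
\]
\end{lemma}

\begin{proof}
Put $\zeta=Z_n+W_n(1)$. The left side of \eqref{quantile} is $h_n(x_j)$, where $x_j=\log(nS_j/(kS_{n+1}))$. By (K), $S_{n+1}/n=1+o_p(k^{-1/2})$. Therefore
\[
x_j=\log(j/k)+W(j)/j+o_p(k^{-1/2})=u+k^{-1/2}\zeta(u)+o_p(k^{-1/2}),
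\]
and (RC1) gives \eqref{quantile}. Next, $h(c+u)-h(c)=e^{-\gamma(c+u)}g(u)$. So the logarithm of the numerator in $P_{n,c}(e^{-u})$ is
\[
\log(d_ng(u))-\gamma(c+u)+\frac{\zeta(c+u)-e^{\gamma u}\zeta(c)}{\sqrt k\,g(u)}+o_p(k^{-1/2}).
\]
For the denominator, replace $c$ by $c+u$. Subtract, and use $T_c\zeta=T_cZ_n$.
\end{proof}

The next lemma is the classical description of best linear unbiased estimation by reproducing kernels (Parzen \cite{parzen}).

\begin{lemma}\label{dual}
Let $(\ell_i)$ be a nonempty family of functionals of the form $f\mapsto T_cf(u)$. Let $H_0\subset H$ be their common kernel, and let $f^\circ$ be the element of least norm in $f_0+H_0$. The infimum of $\Var\sum w_i\ell_i(Z)$ over finite sums with $\sum w_i=1$ is $\|f^\circ\|^{-2}$.

Moreover, let $\ell$ be a continuous linear functional on $C[0,L]$ with $\ell(f_0)=1$ that vanishes on $H_0$. Then $\Var\ell(Z)\ge\|f^\circ\|^{-2}$, with equality if and only if $\ell=\langle f^\circ,\cdot\rangle/\|f^\circ\|^2$ on $H$.
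\end{lemma}

\begin{proof}
The covariance of $Z$ is the reproducing kernel of $H$. So, if $r_\ell\in H$ represents $\ell$ on $H$, then $\Cov(\ell(Z),\ell'(Z))=\langle r_\ell,r_{\ell'}\rangle$. The conditions on $\ell$ say that $r_\ell\in H_0^\perp$ and $\langle r_\ell,f^\circ\rangle=1$. The Cauchy--Schwarz inequality gives the second assertion. The first follows because $f^\circ\in H_0^\perp$ and the $r_{\ell_i}$ span a dense subspace of $H_0^\perp$.
\end{proof}

Since $g(2u)=(1+e^{\gamma u})g(u)$, every $f\in H$ satisfies
\begin{equation}\label{kernel}
Tf(u)=\frac{1+e^{\gamma u}}{u}\,\{\pi(u)-\pi(2u)\},\qquad\pi=f/g .
\end{equation}
Scale invariance forces $T$ to annihilate the multiples of $g$. By \eqref{kernel}, it also annihilates $\pi g$ whenever $\pi$ has period one as a function of $\log_2u$. This is the source of the loss.

\subsection*{Proof of Theorem \ref{main}}
(i) Apply Lemma \ref{dual} to the family $Tf(u)$, $\alpha\le u\le\beta$. Then $\|f^\circ\|^2=I(a,b)$ and $\sigma_m^2\ge1/I(a,b)$.

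We first show that $f^\circ$ is piecewise $C^2$. Cut $[\alpha,L]$ at the points $2^j\alpha$ and $2^j\beta$, $j\in\mathbb Z$. The finitely many open pieces form chains $\Delta,2\Delta,\dots,2^p\Delta$, with $p\ge0$, $\Delta\subset[\alpha,2\alpha]$ and $2^p\Delta\subset[\beta,L]$. By \eqref{kernel}, on such a chain
\[
f^\circ(2^ix)=f_0(2^ix)+\pi(x)g(2^ix),\qquad x\in\Delta,\ 0\le i\le p.
\]
The constraint is preserved when a smooth function with compact support in $\Delta$ is added to $\pi$. So $\pi$ solves the corresponding Euler equation. This equation is linear of second order, its coefficients are smooth on $\overline\Delta$, and its leading coefficient $\sum_i2^{-i}\exp(2^ix)g(2^ix)^2$ is positive there. Hence $\pi\in C^2(\overline\Delta)$. On $]0,\alpha[$ there is no constraint, and $e^u(f^\circ)'(u)$ is constant. Integration by parts now gives
\begin{equation}\label{sup}
|\langle f^\circ,f\rangle|\le C\sup|f|,\qquad f\in H.
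\end{equation}

Next we construct a right inverse of $T$. Take $\psi$ in the Sobolev space $H^1[\alpha,\beta]$, and extend it linearly on $[\alpha/2,\alpha]$ with $\psi(\alpha/2)=0$. Set $R\psi=0$ on $[0,\alpha]$ and
\[
R\psi(2u)=(1+e^{\gamma u})R\psi(u)-ug(u)\psi(u),\qquad\alpha/2\le u\le\beta .
\]
Finitely many steps define $R\psi\in H$, with $TR\psi=\psi$ on $[\alpha,\beta]$ and $\sup|R\psi|\le C\sup|\psi|$. By \eqref{sup} and the Riesz representation theorem, there is a unique signed measure $m^\circ$ with
\begin{equation}\label{mopt}
\int\psi\,dm^\circ=\frac{\langle f^\circ,R\psi\rangle}{I(a,b)},\qquad\psi\in H^1[\alpha,\beta].
\end{equation}
For $f\in H$ we have $f-RTf\in H_0$, so $\int Tf\,dm^\circ=\langle f^\circ,f\rangle/I(a,b)$. Taking $f=f^\circ$ shows that $m^\circ$ has mass one, and Lemma \ref{dual} shows that it is optimal. Any optimal measure satisfies the same identity, and hence \eqref{mopt}, on taking $f=R\psi$.

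(ii) A finite subset of $[a,1[$ lies in some $[a,b]$, so Lemma \ref{dual} gives $I(a,b)\uparrow I(a)$. Let $f^*=f_0+\lambda^*g$ attain $I^*(a)$. The number $\lambda^*$ is a weighted mean of the strictly increasing function $h$ over $[0,L]$. Thus
\[
(f^*)'(L)=e^{\gamma L}(\lambda^*-h(L))<0 .
\]
Put $\pi_\varepsilon(u)=\max\{0,1-\varepsilon^{-1}\operatorname{dist}(\log_2(u/L),\mathbb Z)\}$. The function $\pi_\varepsilon g$ is Lipschitz on $[0,L]$, and $T(\pi_\varepsilon g)=0$ on $]0,\beta]$. We have
\[
\langle f^*,\pi_\varepsilon g\rangle=e^L(f^*)'(L)g(L)-\int_0^L(e^u(f^*)')'\,\pi_\varepsilon g\,du,
\]
and the integral tends to $0$ with $\varepsilon$. So $f^*$ satisfies $Tf^*=1$ but is not orthogonal to the kernel of $T$. It is therefore not the minimizer, and $I(a)<\|f^*\|^2=I^*(a)$.

(iii) For $\gamma=0$, the constraint means that $f'(u)=\psi(u)-u$ with $\psi(2u)=\psi(u)$ almost everywhere. Then
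\[
\|f\|^2=\int_\beta^{2\beta}\sum_{j\ge0}2^{-j}\exp(2^{-j}x)\,(\psi(x)-2^{-j}x)^2\,dx,
\]
and the pointwise minimizer is $\psi=s_1/s_0$. \qed

\subsection*{Proof of Theorem \ref{rates}}
Let first $a\to1$. The substitution $f(u)=L^2\tilde f(u/L)$ carries the problem to $[0,1]$, with index $\gamma L$ and weight $e^{Lw}=1+O(L)$. Thus $I(a)/L^3$ is, up to a factor $1+O(L)$, the squared distance from $\tilde f_0$ to the rescaled kernel, in the norm $(\int_0^1\tilde f'^2)^{1/2}$. By \eqref{kernel}, that kernel is the kernel for index $0$ multiplied by the function $g(Lw)/(Lw)$. This function tends to $1$ in $C^1[0,1]$, so the multiplication operator tends to the identity in norm. Also $\tilde f_0(w)\to-w^2/2$ in $C^1[0,1]$. The distance therefore converges, and the computation in (iii), without the exponential weights, gives
\[
\frac{I(a)}{L^3}\to\int_{1/2}^1\Big(\frac87-\frac89\Big)x^2dx=\frac2{27}.
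\]
Since $I^*(a)/L^3\to1/12$, the ratio tends to $8/9$.

Now let $a\to0$, that is $\beta\to\infty$. The constraint $Tf=1$ reads
\begin{equation}\label{rec}
f(u)=\theta(u)f(2u)+\omega(u),\qquad\theta(u)=\frac1{1+e^{\gamma u}},\quad\omega(u)=ug(u)\theta(u).
\end{equation}
For $\gamma=0$, $\omega(u)=u^2/2$. For $\gamma\neq0$, $\omega(u)=u\tanh(\gamma u/2)/\gamma$, so that $\omega(u)-u/|\gamma|\to0$ and $\omega'(u)\to1/|\gamma|$ as $u\to\infty$. In all cases $0\le\omega'(u)\le u$ and $|\theta'(u)|\le|\gamma|e^{-|\gamma|u}$.

Put $\rho=1$ if $\gamma>0$, and $\rho=\beta$ if $\gamma\le0$. For $x\in\mathbb R$ and $t\le0$ define
\[
\varphi_x(t)=\begin{cases}x+t/\gamma,&\gamma>0,\\x+t,&\gamma=0,\\|\gamma|^{-1}-xe^{\gamma t},&\gamma<0,\end{cases}
\qquad
\mathcal E(x)=\varphi_x(0)^2+\int_{-\infty}^0e^t\varphi_x'(t)^2dt .
\]
If $-1/2<\gamma<0$, then $\mathcal E(x)=(|\gamma|^{-1}-x)^2+\gamma^2x^2/(1+2\gamma)$ is least at $x^*=(1+2\gamma)/(|\gamma|(1+\gamma)^2)$. In all other cases $\mathcal E$ is least at $x^*=0$. The minimum is $(1+\gamma)^{-2}$ for $-1/2\le\gamma\le0$, and $\gamma^{-2}$ otherwise. So we must prove that
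\[
I(a,b)\sim\mathcal E(x^*)\,\rho^2e^\beta .
\]

\emph{Upper bound.} It is enough to take $b=1$. Put $A=\beta h(\beta)$ if $\gamma\ge0$, and $A=x^*\beta e^{-\gamma\beta}$ if $\gamma<0$. Then
\[
J:=\omega(\beta)-(1-\theta(\beta))A=\rho\,(\varphi_{x^*}(0)+o(1)).
\]
Define
\[
f(u)=A+J\,\frac{e^{\beta-u}-e^{-\beta}}{1-e^{-\beta}},\qquad\beta\le u\le2\beta,
\]
and extend $f$ to $]0,\beta[$ by \eqref{rec}. The choice of $J$ makes $f$ continuous. By \eqref{kernel}, $(f-f_0)/g$ is bounded, so $f(0+)=0$. We split $\|f\|^2$ into three parts.

The interval $[\beta,2\beta]$ contributes $J^2e^\beta/(1-e^{-\beta})$.

On $[2\beta/3,\beta]$, both $f(2u)-A$ and $f'(2u)$ are $O(\beta e^{-\beta/3})$. So the identity
\begin{equation}\label{der}
f'(u)=2\theta(u)f'(2u)+\theta'(u)f(2u)+\omega'(u)
\end{equation}
gives $f'=A\theta'+\omega'+o(1)$ uniformly. This equals $1/\gamma+o(1)$ if $\gamma>0$, and $u+o(1)$ if $\gamma=0$. If $\gamma<0$ it equals $\beta\varphi_{x^*}'(u-\beta)(1+o(1))+O(1)$. In each case the contribution is
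\[
\rho^2e^\beta\Big(\int_{-\infty}^0e^t\varphi_{x^*}'(t)^2dt+o(1)\Big).
\]

It remains to treat $]0,2\beta/3]$. By \eqref{rec}, $B:=\sup|f|\le|A|+|J|+\beta^2$. Iterate \eqref{der} until the argument reaches $[\beta,2\beta]$, which takes at most $1+\log_2(\beta/u)$ steps. The products that appear satisfy
\[
\prod_{l<i}2\theta(2^lu)=\frac{2^ig(u)}{g(2^iu)}\le1+2|\gamma|\beta .
\]
Indeed, each factor is at most $1$ if $\gamma\ge0$, while $g(u)\le u$ and $w/g(w)\le1+|\gamma|w$ if $\gamma<0$. Hence, almost everywhere,
\[
|f'(u)|\le C\beta\,(1+\log(\beta/u))\,(Be^{-|\gamma|u}+\beta).
\]
In particular $f\in H$. If $x^*=0$, then $B=O(\beta^2)$, and the contribution is at most a power of $\beta$ times $e^{2\beta/3}$. Otherwise $|\gamma|<1/2$ and $B=O(\beta e^{|\gamma|\beta})$. The contribution is then at most a power of $\beta$ times $e^{\eta\beta}$, where $\eta=2|\gamma|+\frac23(1-2|\gamma|)<1$. In both cases it is $o(e^\beta)$, and the upper bound follows.

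\emph{Lower bound.} Let $f$ attain $I(a,b)$, and now put $A=f(L)$. We know that $\|f\|^2=O(\rho^2e^\beta)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
(f(w)-A)^2\le e^{-w}\int_w^Le^uf'(u)^2du .
\end{equation}
Fix $M>0$ and let $\varphi(t)=(f(\beta+t)-A)/\rho$. Taking $w=\beta$ in \eqref{cs} gives
\begin{equation}\label{low}
\frac{\|f\|^2}{\rho^2e^\beta}\ge\varphi(0)^2+\int_{-M}^0e^t\varphi'(t)^2dt ,
\end{equation}
so $\varphi(0)=O(1)$. By \eqref{cs} again, $f(2\beta+2t)=A+o(1)$ uniformly on $[-M,0]$. Once $\beta-M\ge\alpha$, \eqref{rec} yields
\[
\rho\,\varphi(t)=\omega(\beta+t)-(1-\theta(\beta+t))A+o(1).
\]
Let $x_\beta$ be $\beta/\gamma-A$, $(\beta^2-A)/(2\beta)$ or $Ae^{\gamma\beta}/\beta$, according as $\gamma>0$, $\gamma=0$ or $\gamma<0$. At $t=0$ the last display shows that $x_\beta$ is bounded. It then shows that $\varphi-\varphi_{x_\beta}\to0$ uniformly on $[-M,0]$.

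From any sequence $\beta\to\infty$, extract a subsequence along which $x_\beta\to x$. The right side of \eqref{low} is lower semicontinuous under uniform convergence. Letting $\beta\to\infty$ and then $M\to\infty$, we obtain a lower limit of at least $\mathcal E(x)\ge\mathcal E(x^*)$. \qed

\section{Applications}

One might hope to do better with a median or a trimmed mean of the path, or with weights depending on $n$. The next result rules this out for all functionals that are uniformly Lipschitz. Its proof is the usual independence argument behind convolution theorems.

\begin{theorem}
Let $0<a<b<1$. Let $\Phi_n:\ell^\infty([a,b])\to\mathbb R$ have a common Lipschitz constant, with $\Phi_n(0)=0$ and $\Phi_n(x+c)=\Phi_n(x)+c$ for constants $c$. Then every weak limit point of $\sqrt k(\Phi_n(P_n)-\gamma)$ is the convolution of $\mathcal N(0,1/I(a,b))$ with a probability law.
\end{theorem}

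\begin{proof}
The maps $\Psi_n(x)=\sqrt k\,\Phi_n(x/\sqrt k)$ have the same three properties. Any subsequence has a further subsequence along which they converge pointwise on the separable space $C[a,b]$, say to $\Psi$. By Lemma \ref{approx}, the corresponding limit law is that of $\Psi(\mathbb G)$. Let $\xi=\int\mathbb G\,dm^\circ$. For all $u\in[\alpha,\beta]$,
\[
\Cov(\xi,TZ(u))=Tf^\circ(u)/I(a,b)=1/I(a,b)=\Var\xi .
\]
So $\xi$ is independent of $\mathbb G-\xi$, and $\Psi(\mathbb G)=\xi+\Psi(\mathbb G-\xi)$.
\end{proof}

A second starting rank can remove the loss. Fix $0<\tau<1$ and put $c=\tau L$. The process $P_{n,c}$ starts at rank $[ke^c]\sim k^{1-\tau}N^\tau$, and on $[a^{1-\tau},1[$ it uses only ranks between $k$ and $N$. Consider the estimators
\[
\int P_n\,dm+\int P_{n,c}\,dm',
\]
where $m$ and $m'$ are signed measures with compact supports in $[a,1[$ and $[a^{1-\tau},1[$, whose masses add up to one. Let $\sigma^2(a,\tau)$ be the infimum of their asymptotic variances, in the normalization $\sqrt k$.

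\begin{theorem}\label{two}
Let $0<a<1$. If $\tau\le1/3$, then $\sigma^2(a,\tau)=1/I^*(a)$ for every $\gamma$. If $\tau>1/3$, then $\sigma^2(a,\tau)>1/I^*(a)$ for $\gamma=0$.
\end{theorem}

The first half uses the dense orbit argument familiar from uniqueness theorems for Jensen's equation; see Shalit \cite{shalit}, where the two base points are the ends of the interval. Here one of them is interior, and this produces the threshold.

\begin{proof}
Let $H_0$ be the common kernel of $T$ on $]0,L/2]$ and of $T_c$ on $]0,(L-c)/2]$. By Lemmas \ref{approx} and \ref{dual}, $1/\sigma^2(a,\tau)$ is the least squared norm in $f_0+H_0$.

Suppose $L\ge3c$. It suffices to show that $H_0=\mathbb Rg$. Take $f\in H_0$, and subtract a multiple of $g$ so that $f(c)=0$. The zero set $\mathcal Z$ of $f$ then satisfies
\begin{align*}
x\in\mathcal Z&\iff x/2\in\mathcal Z&&(0\le x\le L),\\
x\in\mathcal Z&\iff(x+c)/2\in\mathcal Z&&(c\le x\le L).
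\end{align*}
Let $x\in\mathcal Z\cap[c,2c]$. Then $(x+c)/2\in\mathcal Z$. Since $x+c\le L$, also $x+c\in\mathcal Z$, and hence $(x+2c)/2\in\mathcal Z$. Starting from $c$, the maps $x\mapsto(x+c)/2$ and $x\mapsto(x+2c)/2$ generate a dense subset of $[c,2c]$. So $f$ vanishes on $[c,2c]$, and by the first equivalence it vanishes everywhere.

Suppose now that $L<3c$ and $\gamma=0$. We must find $f\in H_0$ with $\langle f^*,f\rangle\ne0$, where $(f^*)'(u)=\lambda^*-u$. Membership in $H_0$ means that $\phi=f'$ satisfies, almost everywhere,
\begin{equation}\label{rel}
\phi(x)=\phi(2x)\ \text{ on }]0,L/2[,\qquad\phi(x)=\phi(2x-c)\ \text{ on }]c,(L+c)/2[.
\end{equation}
Define a partial map by
\[
\Lambda(x)=\begin{cases}2x,&0<x<\min(c,L/2),\\2x-c,&c<x<(L+c)/2,\\x-c,&2c<x<L.\end{cases}
\]
The last branch is absent if $L\le2c$. Since $c<L<3c$, the branches have disjoint domains, and these miss the nonempty interval $O=\,](L+c)/2,\min(2c,L)[$. For $c<x<L/2$ we have $\Lambda(x)=\Lambda(2x)$. So \eqref{rel} holds whenever $\phi\circ\Lambda=\phi$ on the domain of $\Lambda$.

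An orbit stops when it enters $O$, and so meets $O$ at most once. Choose an open interval $O'\subset O$ missed by the orbits of the finitely many endpoints of the images of the branches. An interval that an iterate of $\Lambda$ maps onto $O'$ contains none of these endpoints. It therefore lies inside or outside the image of each branch. By induction, the points whose orbit ends in $O'$ form a disjoint union of intervals $x_i(O')$. Here each $x_i$ is an affine inverse branch of an iterate of $\Lambda$, and the identity is one of them. The slopes $\nu_i$ lie in $\{1,1/2,1/4,\dots\}$, and $\sum\nu_i\le L/|O'|$.

For a bounded measurable $\psi$ on $O'$, put $\phi(x_i(z))=\psi(z)$ for $z\in O'$, and $\phi=0$ elsewhere. Then $f=\int_0^{\cdot}\phi$ belongs to $H_0$, and
\[
\langle f^*,f\rangle=\int_{O'}\psi(z)\Sigma(z)\,dz,\qquad\Sigma(z)=\sum_i\nu_i(\lambda^*-x_i(z))e^{x_i(z)} .
\]
The series defines an entire function. As $z\to+\infty$, the finitely many terms with $\nu_i=1$ have a sum equivalent to $-Cze^z$ with $C>0$, and the others sum to $O(ze^{z/2})$. So $\Sigma$ does not vanish identically on $O'$, and we take $\psi=\Sigma$.
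\end{proof}

\section{Total variation}

The loss occurs only in the passage to the limit. Put $D_j=Y_k-Y_j$ and
\begin{equation}\label{R}
R_n(u)=\log\big(1+e^{-uP_n(e^{-u})}\big)=\log D_{[ke^{2u}]}-\log D_{[ke^u]} .
\end{equation}

\begin{lemma}\label{invariant}
Let $k\ge2$, $a\le k/(k+1)$ and $Y_k>\dots>Y_N$. The path of $P_n$ on $[a,k/(k+1)]$ determines $Y_k,\dots,Y_N$ up to an increasing affine map.
\end{lemma}

\begin{proof}
By \eqref{R}, the value at $s=k/(k+1)$ gives $D_{k+2}/D_{k+1}$. For $k+3\le j\le N$, the value at $s=\sqrt{k/j}$ gives $D_j/D_i$, where $i=[\sqrt{jk}]$ satisfies $k<i<j$. By induction, all the ratios $D_j/D_{k+1}$ are known.
\end{proof}

The two terms on the right of \eqref{R} are increasing step functions of $u$, and they seldom jump together. The uniform limit sees only their difference, whereas the total variation nearly gives their sum. The simultaneous jumps cause an arithmetic correction.

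Fix $0<a<b<1$, and write $k=qr^2$ with $q=q(n)$ squarefree. Let $V_n(u)$ be the total variation of $R_n$ on $[\alpha,u]$, and let $\mathbb T_n$ be that of $P_n$ on $[a,b]$. With $\Pi=Z/g$, put
\begin{gather*}
V(u)=\log\frac{h(u)h(2u)}{h(\alpha)h(2\alpha)},\qquad\Gamma(u)=\int_\alpha^u\frac{dw}{g(w)+e^wg(2w)},\\
\mathbb V(u)=\Pi(u)+\Pi(2u)-\Pi(\alpha)-\Pi(2\alpha),\\
t_\gamma=\int_\alpha^\beta\Big(\frac4{g(u)}+\gamma+|\gamma|\Big)\frac{du}u,\qquad b_\gamma=2\int_\alpha^\beta\frac{1+e^{\gamma u}}u\,d\Gamma(u)>0 .
\end{gather*}

\begin{theorem}\label{tv}
Assume also (RC2).
\begin{enumerate}
\item[(i)] The process $\sqrt k(V_n-V)+2q^{-1/2}\Gamma$ converges weakly to $\mathbb V$ in $\ell^\infty([\alpha,\beta])$, jointly with the convergence of $\sqrt k(P_n-\gamma)$ to $\mathbb G$.
\item[(ii)] The variable $\sqrt k(\mathbb T_n-t_\gamma)+b_\gamma q^{-1/2}$ converges in law, and the limit is centered Gaussian if $\gamma\ne0$. Consequently $\sqrt k(\mathbb T_n-t_\gamma)$ converges in law if and only if the squarefree part of $k$ is eventually constant or tends to infinity.
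\end{enumerate}
\end{theorem}

By \eqref{kernel}, $\mathbb G$ is equivalent to the process $\Pi(u)-\Pi(2u)$. So, if $a\le b^2$, the pair $(\mathbb G,\mathbb V)$ determines $Z$ on $[\alpha,L]$ up to a multiple of $g$. The log-periodic directions have become visible.

\begin{proof}
(i) Let $\delta_j=\log(D_j/D_{j-1})\ge0$. The two terms in \eqref{R} jump at the same $u$ exactly when $ke^u$ is an integer $j$ with $k\mid j^2$. Hence
\begin{gather*}
V_n(u)=\log\frac{D_{[ke^u]}D_{[ke^{2u}]}}{D_{[ke^\alpha]}D_{[ke^{2\alpha}]}}-2C_n(u),\\
C_n(u)=\sum_{ke^\alpha<j\le ke^u,\ k\mid j^2}\min(\delta_j,\delta_{j^2/k}).
\end{gather*}
By \eqref{quantile}, uniformly on $[\alpha,L]$,
\[
\log(D_{[ke^u]}/d_n)=\log h(u)+k^{-1/2}\{Z_n(u)/g(u)-\gamma W_n(1)\}+o_p(k^{-1/2}).
\]
It therefore suffices to prove that
\begin{equation}\label{coinc}
\sup_{\alpha\le u\le\beta}|\sqrt k\,C_n(u)-q^{-1/2}\Gamma(u)|=o_p(1).
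\end{equation}

In the notation of the proof of Lemma \ref{approx}, $D_j-D_{j-1}=d_n\{h_n(x_j)-h_n(x_{j-1})\}$ and $x_j-x_{j-1}=\log(1+E_j/S_{j-1})$. The mean value theorem, (RC2) and $h'/h=1/g$ give
\[
\delta_j=\frac{E_j}{j\,g(\log(j/k))}\,(1+o_p(1))\quad\text{uniformly in }ke^\alpha<j\le N .
\]
Now $k\mid j^2$ if and only if $j=qri$ for an integer $i$, and then $j^2/k=qi^2$. With $y_i=i/r$ we obtain, uniformly in $u$,
\begin{gather*}
\sqrt k\,C_n(u)=\frac{1+o_p(1)}{\sqrt k}\sum_{re^\alpha<i\le re^u}\xi_i,\\
\xi_i=\min\Big\{\frac{E_{qri}}{y_i\,g(\log y_i)},\ \frac{E_{qi^2}}{y_i^2\,g(2\log y_i)}\Big\}.
\end{gather*}
The two indices differ because $i>r$. So $\xi_i$ is exponential with mean $\mu(y_i)$, where $1/\mu(y)=yg(\log y)+y^2g(2\log y)$. Comparison with an integral shows that $k^{-1/2}\sum\xi_i$ has expectation
\[
\frac r{\sqrt k}\int_{e^\alpha}^{e^u}\mu(y)\,dy+O(k^{-1/2})=q^{-1/2}\Gamma(u)+O(k^{-1/2}).
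\]
Each $\xi_i$ shares an exponential variable with at most two others, so the variance is $O(r/k)=O(k^{-1/2})$. This proves the convergence in \eqref{coinc} for each fixed $u$. It is uniform because $C_n$ is monotone and the functions $q^{-1/2}\Gamma$ are equicontinuous.

(ii) Put $p_n(u)=P_n(e^{-u})=-u^{-1}\log(e^{R_n(u)}-1)$. Between jumps, $p_n'=-p_n/u$. At the jumps, Taylor's formula gives, uniformly,
\[
|\Delta p_n(u)|=A_n(u)|\Delta R_n(u)|+O_p(1)|\Delta R_n(u)|^2,\qquad A_n(u)=\frac{1+e^{up_n(u)}}u .
\]
By Lemma \ref{approx}, $R_n$ is uniformly within $o_p(k^{-1/2})$ of a continuous function. So $\sum|\Delta R_n|^2\le V_n(\beta)\max|\Delta R_n|=o_p(k^{-1/2})$, and
\[
\mathbb T_n=\int_{]\alpha,\beta]}A_n\,dV_n+\int_\alpha^\beta|p_n(u)|\frac{du}u+o_p(k^{-1/2}).
\]
Let $A(u)=(1+e^{\gamma u})/u$. Then $AV'=(4/g+\gamma)/u$, which accounts for $t_\gamma$. Write
\[
\sqrt k\Big(\int A_n\,dV_n-\int A\,dV\Big)=\int\sqrt k(A_n-A)\,dV_n+\int A\,d\{\sqrt k(V_n-V)\}.
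\]
In the first integral on the right, $\sqrt k(A_n-A)=e^{\gamma u}TZ_n+o_p(1)$ uniformly. The processes $TZ_n$ are tight in $C[\alpha,\beta]$, and the increasing functions $V_n$ tend uniformly to $V$ in probability. So $dV_n$ may be replaced there by $dV$, with an error $o_p(1)$. In the second integral we integrate by parts and apply (i). Thus $\sqrt k(\mathbb T_n-t_\gamma)+b_\gamma q^{-1/2}$ converges in law to
\[
\int_\alpha^\beta e^{\gamma u}TZ\,dV+A(\beta)\mathbb V(\beta)-\int_\alpha^\beta A'\,\mathbb V\,du+\int_\alpha^\beta\chi(TZ(u))\frac{du}u,
\]
where $\chi(x)=x\operatorname{sign}\gamma$ if $\gamma\ne0$, and $\chi(x)=|x|$ if $\gamma=0$. It follows that $\sqrt k(\mathbb T_n-t_\gamma)$ converges in law exactly when $q^{-1/2}$ converges, which is the last assertion.
\end{proof}

\end{document}
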